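# Exact rates of normal approximation for the least squares estimator of weak FARIMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator (LSE) of a FARIMA model with uncorrelated, strongly mixing errors is known to be asymptotically normal. We determine the speed of this convergence. Suppose that the errors have $r>4$ moments and mixing coefficients $O(h^{-\kappa})$, and put $s=r(\kappa+1)/(r+2\kappa)$. The Wasserstein distance to the normal limit is $O(n^{1-s/2}\log^s n)$ if $2<s<3$, and $O(n^{-1/2}\log^2 n)$ if $s>3$. Both orders are optimal, logarithms included. The second comes from an explicit bias, which is present even for Gaussian errors. The same exact orders hold in Kolmogorov distance when $s\le 3-1/(2\kappa+1)$, and when $r>6$ and the mixing is geometric. The memory parameter may be searched over any compact interval.

**Keywords:** FARIMA models; weak white noise; least squares; Berry–Esseen bound; Wasserstein distance; strong mixing.

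## 1. Introduction

Fractionally integrated autoregressive moving-average (FARIMA) models are a standard description of series with slowly decaying correlations. We consider the centered stationary solution of
$$a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t,\qquad |d_0|<1/2, \tag{1}$$
where $L$ is the lag operator and $a,b$ are polynomials of degrees at most $p,q$. The model is called strong if the errors are iid, semi-strong if they are martingale differences, and weak if they are only uncorrelated. Weak models include the linear representations of many nonlinear processes.

For strong and semi-strong models, the asymptotic normality of the LSE is proved in [Rob06], [HR11] and [Nie15]. The last two papers allow an arbitrary compact range for the memory parameter. Moment bounds are given in [CHI13]. For weak models, [FZ98] treats the ARMA case and [Sha10] the Whittle estimator.

Our starting point is the main theorem of Boubacar Maïnassara, Esstafa and Saussereau [BES19, Theorem 2]. It states that the LSE of (1) is asymptotically normal if, for some $\nu\in(0,1]$,
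$$\mathbb E|\epsilon_0|^{4+\nu}<\infty,\qquad \sum_{h\ge1} h^2\alpha_\epsilon(h)^{\nu/(4+\nu)}<\infty, \tag{2}$$
and if $d$ is searched in an interval $[d_1,d_2]\subset(-1/2,1/2)$ with $d_1>d_0-1/2$. Here $\alpha_\epsilon$ denotes the strong mixing coefficients. That theorem gives no rate.

The quantitative results known to us concern other settings. For Gaussian series, [LRZ03] gives Edgeworth expansions for the exact maximum likelihood estimator. Also for Gaussian series, [BBE26] bounds the Wasserstein distance for centered Toeplitz forms, with order $n^{-1/2+\eta}$ for the Whittle score. Rates for sums of weakly dependent variables are obtained in [DR08], [Jir16] and [Jir26], and for weakly dependent quasi-likelihood estimators in [DZ26]. These last results do not apply directly here, because the score for $d$ is built from $\epsilon_t\sum_{j\ge1}\epsilon_{t-j}/j$. It depends on the whole past, with weights that are not summable.

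We make three contributions. First, we give a rate in the theorem of [BES19], under a weaker mixing condition and without the restriction on $[d_1,d_2]$ (Theorem 1). Second, we show that this rate is optimal (Theorem 2). Under (2) itself, the exact worst-case Berry–Esseen order is
$$n^{-\nu/(6+\nu)}(\log n)^{(12+4\nu)/(6+\nu)} .$$
Third, we show that stronger conditions on the errors cannot produce the classical order $n^{-1/2}$. When $d_0\ne0$, the LSE has a bias of exact order $n^{-1}\log^2n$ (Theorem 4).

Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 concludes and Section 5 contains the proofs. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_k$ for the $\mathbb L^k$ norm.

## 2. Least squares estimation

### 2.1. Notations and assumptions

For $\theta=(\theta_1,\dots,\theta_{p+q},d)'$, put $a_\theta(z)=1-\sum_{i=1}^p\theta_iz^i$, $b_\theta(z)=1-\sum_{i=1}^q\theta_{p+i}z^i$ and
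$$\gamma_\theta(z)=(1-z)^d a_\theta(z)/b_\theta(z)=\sum_{j\ge0}\gamma_j(\theta)z^j .$$
The true value is $\theta_0$. The LSE $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
$$Q_n(\theta)=\frac1n\sum_{t=1}^n\tilde\epsilon_t(\theta)^2,\qquad \tilde\epsilon_t(\theta)=\sum_{j=0}^{t-1}\gamma_j(\theta)X_{t-j}.$$
Let $\mathcal F_t=\sigma(\epsilon_v,v\le t)$ and $\mathcal F^t=\sigma(\epsilon_v,v\ge t)$. Then $\alpha_\epsilon(h)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal F_0$ and $B\in\mathcal F^h$.

**(H1)** $\Theta$ is compact and $\theta_0$ is an interior point. For $\theta\in\Theta$, $a_\theta b_\theta$ has no zero in the closed unit disk. The polynomials $a$ and $b$ have no common zero, and $\deg a=p$ or $\deg b=q$.

**(H2)** $(\epsilon_t)$ is strictly stationary, centered and uncorrelated, with variance one.

**(H3)** For some $r>4$, $\kappa>r/(r-4)$ and $M<\infty$, we have $\mathbb E|\epsilon_0|^r\le M$ and $\alpha_\epsilon(h)\le Mh^{-\kappa}$ for $h\ge1$.

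The degree condition is needed for identification and is tacit in [BES19]. The unit variance is only a normalization, since the LSE is scale invariant. Condition (2) implies (H3) with $r=4+\nu$ and $\kappa=3r/(r-4)$, which is three times the threshold in (H3).

Let $\lambda_\theta=\gamma_\theta/\gamma_{\theta_0}$, and let $\dot\lambda_j$ be the gradient at $\theta_0$ of its $j$th Taylor coefficient. With $H_t=2\epsilon_t\sum_{j\ge1}\dot\lambda_j\epsilon_{t-j}$, the matrices of [BES19] are
$$J=2\sum_{j\ge1}\dot\lambda_j\dot\lambda_j',\qquad I=\lim_{n\to\infty}\operatorname{Var}\Big(n^{-1/2}\sum_{t=1}^nH_t\Big),\qquad \Omega=J^{-1}IJ^{-1}.$$
We check in Section 5 that they are well defined. Fix a matrix $C$ with $p+q+1$ columns, for instance the identity or a row vector, and set
$$Z_n=\sqrt n\,C(\hat\theta_n-\theta_0),\qquad \Sigma=C\Omega C',\qquad Z\sim\mathcal N(0,\Sigma).$$

**(H4)** The eigenvalues of $\Sigma$ are at least $1/M$.

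The Wasserstein distance $d_W(U,V)$ is the supremum of $|\mathbb Ef(U)-\mathbb Ef(V)|$ over 1-Lipschitz functions $f$. For real variables, $d_K(U,V)=\sup_x|\mathbb P(U\le x)-\mathbb P(V\le x)|$.

### 2.2. Asymptotic properties

Define
$$s=\frac{r(\kappa+1)}{r+2\kappa},\qquad \rho_n=\begin{cases}n^{1-s/2}(\log n)^s&\text{if } s<3,\\ n^{-1/2}(\log n)^2&\text{if } s>3.\end{cases}$$
The condition on $\kappa$ in (H3) means that $s>2$. The same exponent occurs in the Fuk–Nagaev inequality for mixing variables with $r/2$ moments [Rio17]. We assume throughout that $s\ne3$.

**Theorem 1 (Rate of convergence).** *Assume (H1)–(H4). There is a constant $K$, depending only on $(\theta_0,\Theta,C,r,\kappa,M)$, such that for all $n\ge3$,*
$$d_W(Z_n,Z)\le K\rho_n. \tag{3}$$
*If $C$ has one row, then for every integer $m\ge1$,*
$$d_K(Z_n,Z)\le K\big(\rho_n+\sqrt{m/n}+\alpha_\epsilon(m)\log n\big). \tag{4}$$

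The proof is in Subsection 5.3.

**Remark 1.** With $m=\lceil n^{1/(2\kappa+1)}\rceil$, (4) gives $d_K(Z_n,Z)\le K\rho_n$ whenever $s\le3-1/(2\kappa+1)$. If $r>6$ and $\alpha_\epsilon$ decays geometrically, we may take $\kappa$ so large that $s>3$, and $m$ of order $\log n$. Then $d_K(Z_n,Z)=O(n^{-1/2}\log^2n)$.

**Remark 2.** If $\Sigma=0$, the proof shows that $Z_n\to0$ in $\mathbb L^1$. By the Cramér–Wold device, the theorem of [BES19] is therefore recovered even when $\Omega$ is singular.

## 3. Optimality of the rates

Let $\iota=(0,\dots,0,1)'$ and $\beta=\kappa(1-4/r)$. Both lower bounds are proved for $C=\iota'$, that is, for $Z_n=\sqrt n(\hat d_n-d_0)$.

### 3.1. The case $s<3$

**Theorem 2.** *Assume (H1), and let $r>4$ and $\kappa$ be such that $2<s<3$. Take $C=\iota'$. There are $M<\infty$ and $c>0$ with the following property. For every large $n$, some noise satisfies (H2)–(H4), $\sum_{h\ge1}h^{\beta-1}\alpha_\epsilon(h)^{1-4/r}\le M$, and*
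$$\min\{d_W(Z_n,Z),\,d_K(Z_n,Z)\}\ge c\rho_n .$$

The proof is in Subsection 5.4. For $r=4+\nu$ and $\kappa=3r/\nu$ with $\nu\le1$, we have $\beta=3$ and $s=(12+4\nu)/(6+\nu)\le16/7$. Theorems 1 and 2 then settle the question under the hypotheses of [BES19].

**Corollary 3.** *Assume (H1), and take $C=\iota'$ and $M$ large enough. Consider all noises satisfying (H2) and (H4) for which both quantities in (2) are at most $M$. The suprema of $d_K(Z_n,Z)$ and of $d_W(Z_n,Z)$ over this class are both of exact order*
$$n^{-\nu/(6+\nu)}(\log n)^{(12+4\nu)/(6+\nu)} .$$

### 3.2. The case $s>3$

In this case the obstruction is the replacement of the unobserved past by zero. It affects every fixed noise.

**Theorem 4.** *Assume (H1)–(H3) with $s>3$. Then*
$$\frac{n}{\log^2n}\,\mathbb E(\hat\theta_n-\theta_0)\longrightarrow\frac{d_0\tan(\pi d_0)}{\pi}\,J^{-1}\iota. \tag{5}$$
*If moreover $d_0\ne0$, $C=\iota'$ and (H4) holds, then both $d_W(Z_n,Z)$ and $d_K(Z_n,Z)$ are at least $c\,n^{-1/2}\log^2n$, for some $c>0$ and all large $n$.*

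The proof is in Subsection 5.5.

**Remark 3.** For $p=q=0$ we have $J=\pi^2/3$, and the limit in (5) is $3d_0\tan(\pi d_0)/\pi^3$. By Remark 1, the Berry–Esseen order of $\hat d_n$ is exactly $n^{-1/2}\log^2n$ when $d_0\ne0$ and the errors are iid Gaussian.

## 4. Conclusion

Theorems 1, 2 and 4 give the exact worst-case order of the Wasserstein distance when $2<s<3$, and its exact order for each noise when $s>3$ and $d_0\neq0$. They do the same for the Kolmogorov distance in the cases of Remark 1, which include (2).

We do not claim an exact order for $s=3$, for $s>3$ with $d_0=0$, or for the Kolmogorov distance outside Remark 1. Rates for studentized statistics are not studied here.

## 5. Proofs

The constants $K,c>0$ may change from line to line. In Subsections 5.1–5.3 they depend only on the quantities listed in Theorem 1. Assumption (H4) is not used before Subsection 5.3.

### 5.1. Preliminary results

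Put $\omega=1+2\kappa/r$. Then, for real $j$,
$$s\omega=1+\kappa,\qquad j-1-\kappa(1-2j/r)=\omega(j-s). \tag{6}$$
In particular $\beta-1=\omega(s-2)>s-2$. We fix two auxiliary exponents.

- If $\beta>2$, which is always the case when $s>3$, let $\zeta=0$ and $\varpi=2$.
- If $\beta\le2$, fix $\zeta\in(2-\beta,3-s)$ and let $\varpi=1$.

In both cases $0\le\zeta<1$, $\beta+\zeta>2$ and $n^{(\zeta-1)/2}\log n=o(\rho_n)$.

If $\lambda_\theta\equiv1$, letting $z\to1$ gives $d=d_0$, and then $a_\theta b=ab_\theta$. By (H1), $\theta=\theta_0$.

The coordinates of $\sum_j\dot\lambda_jz^j$ are $-z^i/a(z)$ for $1\le i\le p$, $z^i/b(z)$ for $1\le i\le q$, and $\log(1-z)$. They are linearly independent by (H1), so $J$ is invertible. Moreover,
$$\ell_j:=-2CJ^{-1}\dot\lambda_j=\ell_*/j+O(\exp(-cj)),\qquad \ell_*=2CJ^{-1}\iota. \tag{7}$$
For an interval of integers $\mathcal I$, set
$$W(\mathcal I)=n^{-1/2}\sum_{v,t\in\mathcal I,\ v<t}\ell_{t-v}\epsilon_t\epsilon_v,\qquad W_n=W([1,n]).$$

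We use Davydov's inequality [Dav68]. If $U$ is $\mathcal F_t$-measurable, $V$ is $\mathcal F^{t+h}$-measurable and $1/k_1+1/k_2\le1$, then
$$|\operatorname{Cov}(U,V)|\le K\alpha_\epsilon(h)^{1-1/k_1-1/k_2}\|U\|_{k_1}\|V\|_{k_2}. \tag{8}$$
Take three or four indices, let $\Delta$ be their diameter, and cut at their largest gap. Since the errors are centered and uncorrelated, the cumulant equals the covariance of the products on the two sides of the gap. Hence
$$|\mathbb E\epsilon_t\epsilon_v\epsilon_i|\le K(1+\Delta)^{-\beta},\qquad|\operatorname{cum}(\epsilon_t,\epsilon_v,\epsilon_i,\epsilon_j)|\le K(1+\Delta)^{-\beta}. \tag{9}$$

For a finite array $A=(a_{tv})$, write
$$\mathcal Q(A)=\sum a_{tv}(\epsilon_t\epsilon_v-\mathbb E\epsilon_t\epsilon_v),\qquad[A]^2=\sum a_{tv}^2(1+|t-v|)^\zeta.$$

**Lemma 1.** $\|\mathcal Q(A)\|_2\le K[A]$.

*Proof.* The variance is at most
$$2\sum a_{tv}^2+\sum|a_{tv}a_{ij}|\,|\operatorname{cum}(\epsilon_t,\epsilon_v,\epsilon_i,\epsilon_j)|.$$
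With $w_{tv}=(1+|t-v|)^\zeta$, use $2|a_{tv}a_{ij}|\le a_{tv}^2w_{tv}/w_{ij}+a_{ij}^2w_{ij}/w_{tv}$. By (9), it remains to observe that
$$\sum_{i,j}w_{ij}^{-1}\big(1+\max(|i-t|,|i-j|)\big)^{-\beta}\le K\sum_{k\ge1}k^{1-\beta-\zeta}<\infty.\qquad\square$$

Let $\mathbb H$ be the closed linear span of the errors in $\mathbb L^2$. Let $\mathcal S$ be the set of finite sums of squares of elements of $\mathbb H$. We need three facts about it.

**(S1)** If $D\in\mathcal S$, then $\|D\|_\varpi\le K\,\mathbb ED$. This is trivial if $\varpi=1$. If $\varpi=2$, then $\zeta=0$, and Lemma 1 gives $\|V\|_4\le K\|V\|_2$ on $\mathbb H$.

**(S2)** If $D\in\mathcal S$, then $D\le D^-+D^+$, where $D^-,D^+\in\mathcal S$ involve only the times $t\le n/2$ and $t>n/2$ respectively, and $\mathbb E(D^-+D^+)=2\mathbb ED$. To see this, split each linear form into its two orthogonal parts.

**(S3)** Let $x_t,y_t\in\mathbb H$ for $1\le t\le N\le n$. Suppose that $\|x_t\|_2\le Kt^{-1/2}$, $\|x_t-x_{t+1}\|_2\le Kt^{-3/2}$ and $\|y_1+\dots+y_t\|_2\le\sqrt t$. Then $|\sum_tx_ty_t|\le D$ for some $D\in\mathcal S$ with $\mathbb ED\le K\log n$. Indeed,
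$$\sum_tx_ty_t=\sum_t(x_t-x_{t+1}1_{t<N})(y_1+\dots+y_t).$$
Each nonzero product $UV$ on the right satisfies $|UV|\le(wU^2+V^2/w)/2$, which has mean $\|U\|_2\|V\|_2$ for a suitable $w>0$.

We next study the initial values. Put $e_t=\tilde\epsilon_t(\theta_0)=\epsilon_t+u_t$. Under long memory, the asymptotics of $\mathbb Eu_t^2$ are due to Godet [God09]. We give a proof because we also need the increments and the case $d_0<0$.

**Lemma 2.** *The variable $u_t$ lies in the closed linear span of $(\epsilon_v)_{v\le0}$, and*
$$\|u_t\|_2\le Kt^{-1/2},\qquad\|u_t-u_{t+1}\|_2\le Kt^{-3/2},\qquad t\,\mathbb Eu_t^2\to d_0\tan(\pi d_0)/\pi.$$

*Proof.* Write $d=d_0$, $(1-z)^w=\sum\alpha_j(w)z^j$ and $a/b=\sum\phi_jz^j$. Let $X^0=(1-L)^{-d}\epsilon$ and $y_t=-\sum_{j\ge t}\phi_jX_{t-j}$. Then
$$e_t=\sum_{j<t}\alpha_j(d)X^0_{t-j}+\sum_{j<t}\alpha_j(d)y_{t-j}.$$
The $y_t$ lie in the span of $(\epsilon_v)_{v\le0}$, and their norms decay geometrically. So the second sum has norm $O(t^{-1-d})=o(t^{-1/2})$, and its increments have norm $O(t^{-2-d})$.

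For the first sum we use, for $1\le t\le N$, the identity
$$\sum_{j<t}\alpha_j(d)\alpha_{N-j}(-d)=\frac dN\,\alpha_{t-1}(d-1)\,\alpha_{N-t}(-d-1).$$
It follows by induction on $t$ from $j\alpha_j(w)=-w\alpha_{j-1}(w-1)$ and $\alpha_j(w-1)=\alpha_{j-1}(w-1)+\alpha_j(w)$. The first sum therefore equals
$$\epsilon_t+\sum_{k\ge0}c_{t,k}\epsilon_{-k},\qquad c_{t,k}=\frac{d\,\alpha_{t-1}(d-1)\,\alpha_k(-d-1)}{t+k}.$$
Since $\alpha_j(w)\sim j^{-w-1}/\Gamma(-w)$, a Riemann sum gives
$$t\sum_kc_{t,k}^2\to\frac{\sin^2(\pi d)}{\pi^2}\int_0^\infty\frac{x^{2d}}{(1+x)^2}\,dx=\frac{d\tan(\pi d)}\pi.$$
Finally, $c_{t+1,k}=c_{t,k}\,\frac{t-d}{t}\,\frac{t+k}{t+k+1}=c_{t,k}(1+O(1/t))$, uniformly in $k$. $\square$

Let $e$, $u$ and $\underline\epsilon$ be the vectors with coordinates $e_t$, $u_t$ and $\epsilon_t$, $1\le t\le n$. For any real $n\times n$ matrix $A$,
$$e'Ae-\underline\epsilon'A\underline\epsilon=u'(A+A')\underline\epsilon+u'Au.$$
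Apply (S3) to the first term, and bound the second by $\|A\|\|u\|^2$. This gives
$$|e'Ae-\underline\epsilon'A\underline\epsilon|\le D(A)\in\mathcal S,\qquad\mathbb ED(A)\le K\|A\|\log n. \tag{10}$$

Fix a sufficiently small $\eta>0$, with $8\eta\le1-\zeta$, and with $6\eta\le\zeta$ if $\zeta>0$. Call an $n\times n$ matrix *regular* if
$$|a_{tv}|\le Kn^{-1}(1+|t-v|)^{2\eta-1}.$$
A regular matrix satisfies $[A]^2\le K/n$ and $\|A\|\le Kn^{2\eta-1}$. By (10) and (S1), it also satisfies $\mathbb E[D(A)^\varpi]\le Kn^{\zeta/2-1}$.

**Lemma 3 (Linearization).** *We have $Z_n=W_n+R_{n,1}+R_{n,2}$, where*
$$R_{n,1}=n^{-1/2}\sum_{1\le v<t\le n}\ell_{t-v}(e_te_v-\epsilon_t\epsilon_v).$$
*The norm of $R_{n,1}$ is bounded by an element of $\mathcal S$ with mean at most $Kn^{-1/2}\log^2n$. For a family of regular matrices $A$ whose size does not depend on $n$,*
$$\|R_{n,2}\|\le K\sqrt n\Big(\frac1n+\sum_A\mathcal Q(A)^2+\sum_AD(A)^\varpi\Big). \tag{11}$$
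*In particular, $\mathbb E\|R_{n,2}\|\le Kn^{(\zeta-1)/2}$.*

*Proof.* The assertion on $R_{n,1}$ follows from (10) and $\sum_{j\le n}\|\ell_j\|\le K\log n$.

For a power series $\psi$, let $T(\psi)$ be the $n\times n$ lower triangular Toeplitz matrix of its coefficients. The map $T$ is multiplicative, and $\|T(\psi)\|\le\sup_{|z|<1}|\psi(z)|$. Thus $nQ_n(\theta)=\|T(\lambda_\theta)e\|^2$, and
$$R_{n,2}=\sqrt n\,C\{\hat\theta_n-\theta_0+J^{-1}\nabla Q_n(\theta_0)\}. \tag{12}$$
We shall use that $|e'Ae-\operatorname{tr}A|\le|\mathcal Q(A)|+D(A)$.

**⋄ Step 1: near $\theta_0$.** Let $\theta$ range over the complex polydisk of radius $\eta$ around $\theta_0$. There $|\alpha_j(d-d_0)|\le\alpha_j(-\eta)$, and the rational factor of $\lambda_\theta$ has geometrically decaying coefficients. Hence the coefficients of $\lambda_\theta$ are $O((1+j)^{\eta-1})$, uniformly. By Cauchy's formula, so are those of its derivatives at $\theta_0$. Note that
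$$\sum_{j\ge0}(1+j)^{\eta-1}(1+j+k)^{\eta-1}\le K(1+k)^{2\eta-1}.$$
Each of the following is therefore of the form $e'Ae$ with $A$ regular:

- the coordinates of $\nabla Q_n(\theta_0)$, with trace zero;
- the entries of $\nabla^2Q_n(\theta_0)$, with traces equal to the entries of $J$ up to $O(n^{-1}\log n)$;
- the average $\Xi$ of $n^{-1}\|T(\lambda_\theta)e\|^2$ over the distinguished boundary of the polydisk, with bounded trace.

By Cauchy's formula, the third derivatives of $Q_n$ are at most $K\Xi$ on the real ball of radius $\eta/2$. So the Hessian is $K_0$-Lipschitz on that ball, for a fixed $K_0$, whenever $\Xi$ is within 1 of its trace. Choose a smaller open ball $\mathcal V\subset\Theta$ around $\theta_0$, with radius at most $(4K_0\|J^{-1}\|)^{-1}$.

**⋄ Step 2: away from $\theta_0$.** By identification and compactness, there are $N$ and $c>0$ such that the first $N$ coefficients of $\lambda_\theta$ have Euclidean norm at least $1+5c$ on $\Theta\setminus\mathcal V$. Take an integer $k$ with $k+d-d_0\ge1$ on $\Theta$, and set
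$$\psi(z)=\Big(\frac{\varrho(1-z)}{1-\varrho z}\Big)^k,\qquad0<\varrho<1.$$
Then $|\psi|\le1$ on the disk, and $\psi\to1$ coefficientwise as $\varrho\to1$. Fix $\varrho$ such that the coefficients of $\psi\lambda_\theta$ have norm at least $1+4c$ on $\Theta\setminus\mathcal V$.

The function $\psi(z)\lambda_\theta(z)$ is jointly continuous for $|z|\le1$ and $\theta\in\Theta$. Hence each $\psi\lambda_\theta$, $\theta\notin\mathcal V$, is uniformly within $c$ of one of finitely many real polynomials $\mu$. Their coefficient norms satisfy $\|\mu\|\ge1+3c$. For such $\theta$ and $\mu$,
$$\sqrt{nQ_n(\theta)}\ge\|T(\psi\lambda_\theta)e\|\ge\|T(\mu)e\|-c\|e\|. \tag{13}$$
Add to the family of Step 1 the matrices of the forms $n^{-1}\|e\|^2$ and $n^{-1}\|T(\mu)e\|^2$. They are regular, with traces $1$ and $\|\mu\|^2+O(1/n)$.

**⋄ Step 3: conclusion.** Let $\mathcal E=n^{-1/2}+\sum_A(|\mathcal Q(A)|+D(A))$. Suppose first that $\mathcal E\le c_0$, for a small constant $c_0$. The right side of (13) then exceeds $\|e\|=\sqrt{nQ_n(\theta_0)}$. Hence $\hat\theta_n\in\mathcal V$ and $\nabla Q_n(\hat\theta_n)=0$. By Taylor's formula,
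$$\|\nabla Q_n(\theta_0)+J(\hat\theta_n-\theta_0)\|\le\big(K\mathcal E+K_0\|\hat\theta_n-\theta_0\|\big)\|\hat\theta_n-\theta_0\|.$$
The choice of $\mathcal V$ gives $\|\hat\theta_n-\theta_0\|\le K\mathcal E$. So the term in braces in (12) has norm at most $K\mathcal E^2$.

If $\mathcal E>c_0$, its norm is at most $K\mathcal E$, because $\Theta$ is compact. In all cases it is at most $K\min(\mathcal E,\mathcal E^2)$, which implies (11). $\square$

### 5.2. One step of the Lindeberg method

Define
$$\xi_t=\epsilon_t\sum_{j=1}^n\ell_j\epsilon_{t-j},\qquad S_t=\xi_1+\dots+\xi_t,$$
with $S_t=0$ for $t\le0$. In this subsection, $\ell_j$ is read as $0$ for $j>n$. Lemma 1 gives
$$\|S_t-S_{t-N}\|_2\le K\sqrt N,\qquad\|W_n-S_n/\sqrt n\|_2^2\le Kn^{\zeta-1}\log n. \tag{14}$$
We use scalar notation. If $C$ has several rows, each product with a derivative below is a finite sum of products of coordinates, and the estimates apply to each term.

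Choose $\bar r$, $\delta$ and $B_k$ as follows.

- If $s<3$, take $\bar r=r$, $\delta=\min(1,r/2-2)$ and $B_k=\log n$. Since $s<r/2$, we have $s<2+\delta$.
- If $s>3$, then $\kappa(1-6/r)>2$. Take $\bar r\in(6,r)$ with $\kappa(1-6/\bar r)>2$, and take $\delta=1$ and $B_k=\log(2+k)$.

Put $\varphi_j=\kappa(1-2j/\bar r)$. For $w<t$, write
$$\xi_t=\epsilon_t\sum_{i=w}^{t-1}y_i,\qquad y_i=\ell_{t-i}\epsilon_i\quad(i>w),\qquad y_w=\sum_{i\le w}\ell_{t-i}\epsilon_i. \tag{15}$$
Then $\sum_i\|y_i\|_{\bar r}\le KB_{t-w}$. This is immediate if $s<3$. If $s>3$, the part of $y_w$ with lags in $[2^k,2^{k+1})$ has $\mathbb L^2$ norm $O(2^{-k/2})$ and bounded $\mathbb L^r$ norm. Interpolation then gives $\|y_w\|_{\bar r}\le K$. In both cases, $\|\xi_t\|_{\bar r/2}\le KB_1$.

Let $U$ be $\mathcal F_{t-k}$-measurable, with $k\ge1$. Use (15) with $w=t-k$, and apply (8) at the longer of the gaps $[w,i]$ and $[i,t]$. The factor on the right of the gap is centered. Thus, for $1\le j\le\bar r/2$,
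$$|\mathbb EU\xi_t|\le KB_kk^{-\varphi_j}\|U\|_{\bar r/(2j-2)}, \tag{16}$$
with the $\mathbb L^\infty$ norm when $j=1$.

For every $s$, (16) also holds with $\bar r=r$ and $B_k=\log n$. Hence
$$\tau_t:=\sum_{k\ge t}|\mathbb E\xi_0\xi_k|\le Kt^{1-\beta}\log^2n.$$
It follows that $t^{-1}\operatorname{Var}S_t\to\Sigma_n:=\sum_{k\in\mathbb Z}\mathbb E\xi_0\xi_k'$ as $t\to\infty$. By Lemma 1, uniformly in $t$,
$$t^{-1/2}\Big\|S_t+CJ^{-1}\sum_{v=1}^tH_v\Big\|_2\le Kn^{(\zeta-1)/2}.$$
Since $n$ and $C$ are arbitrary, the limit $I$ exists. Using also (14), we obtain
$$\|\Sigma_n-\Sigma\|\le Kn^{(\zeta-1)/2},\qquad\|\Sigma\|\le K,\qquad\operatorname{Var}W_n\to\Sigma. \tag{17}$$

The next lemma follows the Lindeberg scheme of [DR08]. The additional work is Step 2, which handles the long lags by orthogonality.

**Lemma 4.** *Let $x\ge1$, and let $g\in C^3$ satisfy $\|g^{(j)}\|_\infty\le x^{1-j}$ for $j=1,2,3$. For $1\le t\le n$,*
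$$\big|\mathbb E\{g(S_t)-g(S_{t-1})-\tfrac12\Sigma_ng''(S_{t-1})\}\big|\le K\big(\Psi(x)+x^{-1}t^{1-\beta}\log^2n\big),$$
*where $\Psi(x)=x^{1-s}\log^sn$ if $s<3$, and $\Psi(x)=x^{-2}\log n$ if $s>3$.*

*Proof.* The left side is bounded by a constant. So if $s<3$ we may assume $x\ge\log n$, and we then take $m=\lceil(x/\log n)^{1/\omega}\rceil$. If $s>3$, take $m=n$. Put
$$E_1=x^{-1-\delta}\sum_{k=1}^mB_k^{2+\delta}k^{\delta-\varphi_{2+\delta}},\qquad E_2=1_{s<3}\big(B_1m^{-\varphi_1}+x^{-1}B_1^2m^{1-\varphi_2}\big).$$
If $s>3$, the sum in $E_1$ is bounded. If $s<3$, (6) shows that the three terms have order $x^{1-j}(\log n)^jm^{\omega(j-s)}$, with $j=2+\delta$, $1$ and $2$ respectively. In both cases $E_1+E_2\le K\Psi(x)$.

**⋄ Step 1: Taylor expansion.** We have $|g''(y)-g''(\tilde y)|\le2x^{-1-\delta}|y-\tilde y|^\delta$. With $\bar m=\min(m,t-1)$, this gives
$$g(S_t)-g(S_{t-1})=g'(S_{t-1})\xi_t+\tfrac12g''(S_{t-1})\xi_t^2+O(x^{-1-\delta}|\xi_t|^{2+\delta}),$$
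$$g'(S_{t-1})=g'(S_{t-1-\bar m})+\sum_{k=1}^{\bar m}\{g''(S_{t-k-1})\xi_{t-k}+U_k\}.$$
Here $U_k$ is $\mathcal F_{t-k}$-measurable and $|U_k|\le Kx^{-1-\delta}|\xi_{t-k}|^{1+\delta}$.

By (16), the first remainder and the terms $\mathbb EU_k\xi_t$ contribute at most $KE_1$. The term $\mathbb E[g'(S_{t-1-\bar m})\xi_t]$ vanishes if $\bar m=t-1$, and is at most $KE_2$ otherwise. Next, by (16) again,
$$|\mathbb Eg''(S_{t-k-1})-\mathbb Eg''(S_{t-1})|\,|\mathbb E\xi_0\xi_k|\le Kx^{-1-\delta}(kB_1)^\delta B_k^2k^{-\varphi_2},$$
and these terms sum to at most $KE_1$. Finally, the covariances with $k>\bar m$ contribute at most $x^{-1}\tau_{\bar m+1}\le x^{-1}\tau_t+KE_2$. It remains to prove that
$$\sum_{k=0}^{\bar m}\big|\operatorname{Cov}\big(g''(S_{t-k-1}),\xi_{t-k}\xi_t\big)\big|\le K(E_1+E_2+x^{-2}\log n). \tag{18}$$

**⋄ Step 2: proof of (18).** Put $v=t-k$. For dyadic $N=1,2,4,\dots\le n$, let $F_N$ be $g''(S_{v-N})-g''(S_{v-2N})$ minus its mean. The covariance in (18) equals $\sum_N\mathbb EF_N\xi_v\xi_t$. The variable $F_N$ is $\mathcal F_{v-N}$-measurable, and
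$$\|F_N\|_\infty\le Kx^{-1},\qquad\|F_N\|_{\bar r/(2\delta)}\le Kx^{-1-\delta}(NB_1)^\delta,\qquad\|F_N\|_2\le Kx^{-2}\sqrt N,$$
the last bound by (14). With $h=\max(k,N)$, define
$$\mathcal D(k,N)=B_h^2\min\big\{x^{-1}h^{-\varphi_2},\ x^{-1-\delta}(NB_h)^\delta h^{-\varphi_{2+\delta}}\big\}.$$
Use the second entry for $N\le m$ and the first for $N>m$. This gives
$$\sum_{k\le m}\sum_N\mathcal D(k,N)\le K(E_1+E_2).$$

If $N\le k$, then (16) with $U=F_N\xi_v$ gives $|\mathbb EF_N\xi_v\xi_t|\le K\mathcal D(k,N)$.

If $N>k$, expand $\xi_v=\epsilon_v\sum_iy_i$ and $\xi_t=\epsilon_t\sum_j\tilde y_j$ as in (15), with $w=v-N$. For each pair $(i,j)$, the interval $[v-N,v]$ contains a gap of length at least $N/3$ with neither $i$ nor $j$ in its interior. Apply (8) to $F_Ny_i\tilde y_j\epsilon_v\epsilon_t$ at that gap. The resulting covariances sum to at most $K\mathcal D(k,N)$.

We are left with the products of the expectations of the left and right factors. They vanish when $F_N$ is alone on the left. An index on the left is at most $v-N/3$. There are three other cases.

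*(a) Only $y_i$ is on the left.* Bessel's inequality gives
$$\sum_{i\le v-N/3}|\mathbb EF_Ny_i|\le\|F_N\|_2\Big(\sum_{l\ge N/3}\ell_l^2\Big)^{1/2}\le Kx^{-2}.$$
By (9), the absolute expectations of the right factors sum to at most
$$K\sum_{l\ge1}l^{-1}(1+k+l)^{-\beta}\le K(1+k)^{-\beta}\log(2+k).$$
This is summable in $k$.

*(b) Only $\tilde y_j$ is on the left.* The same two bounds apply, since $t-j\ge N/3$.

*(c) Both are on the left.* The right factor has expectation $1_{k=0}$. For $k=0$ and suitable deterministic signs, Lemma 1 gives
$$\sum_{i,j\le v-N/3}|\mathbb EF_Ny_i\tilde y_j|=\operatorname{Cov}\Big(F_N,\sum\pm y_i\tilde y_j\Big)\le K\|F_N\|_2N^{\zeta/2-1}\le Kx^{-2}.$$

After summation over $k$, each $N$ therefore contributes at most $Kx^{-2}$. There are $O(\log n)$ values of $N$, so (18) holds. $\square$

### 5.3. Proof of Theorem 1

We may assume that $n$ is large. By (H4) and (17), the eigenvalues of $\Sigma_n$ are then at least $1/(2M)$.

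**⋄ Step 1: the Wasserstein bound.** Let $f$ be 1-Lipschitz and $G\sim\mathcal N(0,\Sigma_n)$. Put $x_t=\sqrt{n-t+1}$ and $g_t(y)=\mathbb Ef(y+x_tG)$. Differentiating the Gaussian density gives $\|g_t^{(j)}\|_\infty\le Kx_t^{1-j}$. Moreover,
$$g_{t-1}(y)=\mathbb Eg_t(y+G)=g_t(y)+\tfrac12\Sigma_ng_t''(y)+O(x_t^{-2}).$$
Sum $\mathbb Eg_t(S_t)-\mathbb Eg_{t-1}(S_{t-1})$ over $t$ and apply Lemma 4. This gives
$$|\mathbb Ef(S_n)-\mathbb Ef(\sqrt nG)|\le K+K\sum_{t=1}^n\big(\Psi(x_t)+x_t^{-1}t^{1-\beta}\log^2n\big). \tag{19}$$
We have $\sum_t\Psi(x_t)\le K\sqrt n\rho_n$. The sum $\sum_tx_t^{-1}t^{1-\beta}$ is bounded if $s>3$. If $s<3$, it is at most $Kn^{5/2-s}\le Kn^{(3-s)/2}$, because $\beta>s-1$. So the right side of (19) is at most $K\sqrt n\rho_n$. By (14) and (17),
$$d_W(W_n,Z)\le K\rho_n. \tag{20}$$
Lemma 3 now gives (3).

**⋄ Step 2: separating the remainder.** For (4) we may assume $m\le n/10$. Put $\bar\rho=\rho_n+\sqrt{m/n}$, $n_1=\lfloor n/3\rfloor$, $n_2=\lceil2n/3\rceil$, and
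$$\widetilde W=W([1,n_1-m])+W([n_1,n_2])+W([n_2+m,n]).$$
We claim that there are nonnegative variables $D^-$ and $D^+$, measurable with respect to $\mathcal F_{n_2}$ and $\mathcal F^{n_1}$ respectively, such that
$$\mathbb E(D^-+D^+)\le K\bar\rho,\qquad\mathbb P\big(|Z_n-\widetilde W|>D^-+D^+\big)\le K\rho_n. \tag{21}$$

Start from Lemma 3. Its terms built from $\mathcal S$ are handled by (S1) and (S2). Split each remaining quadratic form into three parts: the pairs in $[1,n_2]^2$, the other pairs in $[n_1,n]^2$, and the *far* pairs, which have one index below $n_1$ and one above $n_2$.

Restricting an array does not increase $[\,\cdot\,]$. The array of $W_n-\widetilde W$ satisfies
$$[A]^2\le Kn^{-1}\sum_{j\le n}(m+j)j^{\zeta-2}\le K\bar\rho^2. \tag{22}$$
By Lemma 1, the first two parts of every form can therefore be put into $D^-$ and $D^+$.

For a regular matrix, the far part satisfies $[A^{\rm far}]^2\le Kn^{\zeta+4\eta-2}$. Hence
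$$\mathbb P\big(\mathcal Q(A^{\rm far})^2>1/n\big)\le Kn^{\zeta+4\eta-1}\le K\rho_n.$$
Outside these events, the far parts add at most $Kn^{-1/2}$ to (11).

The far part of $W_n-\widetilde W$ is $n^{-1/2}\sum_{1\le v<n_1}x_v\epsilon_v$, where now $x_v=\sum_{n_2<t\le n}\ell_{t-v}\epsilon_t$. By (7), $\|x_v\|_2\le Kn^{-1/2}$ and $\|x_v-x_{v+1}\|_2\le Kn^{-3/2}$. So (S3) and (S2) apply to it. This proves (21).

It follows that, for every real $x$,
$$|\mathbb P(Z_n\le x)-\mathbb P(\widetilde W\le x)|\le K\rho_n+\sum_{D\in\{D^-,D^+\}}\big\{\mathbb P(\widetilde W-2D\le x)-\mathbb P(\widetilde W+2D<x)\big\}.$$
It is thus enough to prove the bound (4) for the five variables $\widetilde W$, $\widetilde W\pm2D^-$ and $\widetilde W\pm2D^+$.

**⋄ Step 3: from Wasserstein to Kolmogorov distance.** Each of these variables is a sum $U+V$ of two terms separated in time by $m$. We cut at the second gap for $\widetilde W$ and $\widetilde W\pm2D^-$, and at the first gap for $\widetilde W\pm2D^+$. By (21) and the estimate in (22), each term is within $K\bar\rho$ in $\mathbb L^1$ of some $W(\mathcal I)$. By (20) and stationarity, the two terms are within Wasserstein distance $K\bar\rho$ of centered normal laws with variances $\Sigma/3$ and $2\Sigma/3$, in some order.

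We now use a form of Mattner's convolution inequality [Mat24]. The idea of applying it to blocks of a dependent sequence is taken from [Jir26]. Let $U^*$ and $V^*$ be independent, with the laws of $U$ and $V$. Couple them as $U^*=G_1+\Delta_1$ and $V^*=G_2+\Delta_2$, where the pairs $(G_i,\Delta_i)$ are independent, the $G_i$ have the above normal laws, and $\mathbb E|\Delta_i|\le K\bar\rho$.

If exactly one of $U^*+V^*$ and $G_1+G_2$ is at most $x$, then $|G_1+G_2-x|\le2|\Delta_i|$ for some $i$. Conditionally on $(G_i,\Delta_i)$, this event has probability at most $K|\Delta_i|$. Therefore $d_K(U^*+V^*,Z)\le K\bar\rho$.

By (8) and $\mathbb E|U|\le K$, the characteristic functions of $U+V$ and $U^*+V^*$ differ by at most $K\min(\alpha_\epsilon(m),|\tau|)$ at $\tau$. Let $Y$ be an independent variable with characteristic function $(1-|\tau|/n)_+$. The smoothing lemma [Fel71, XVI.3, Lemma 1] gives
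$$d_K(U+V,Z)\le2d_K(U+V+Y,Z+Y)+K/n.$$
By the triangle inequality and Fourier inversion, the right side is at most
$$K\bar\rho+K\int_0^n\min(\alpha_\epsilon(m),\tau)\frac{d\tau}\tau\le K\big(\bar\rho+\alpha_\epsilon(m)\log n\big).$$
This proves (4). $\square$

### 5.4. Proof of Theorem 2

The noise will be a Gaussian background plus rare bursts. The bursts are positively correlated, and the background cancels these correlations. Most samples contain no burst, and on those samples the estimator is shifted.

Fix $\Lambda\ge1$. The constants below do not depend on $\Lambda$, and $n$ is large depending on $\Lambda$. Set
$$m=\big\lfloor(\Lambda\sqrt n/\log n)^{1/\omega}\big\rfloor,\qquad h=\lfloor m^{1/(1+\kappa)}\rfloor,\qquad\upsilon=m^{2\kappa/r-\kappa}=m^{\omega(1-s)}.$$
Then $\upsilon\le1/m$, $\upsilon h\le h^{-\kappa}$ and $\log h\ge c\log n$. By (6),
$$nm^{-1-\kappa}\sim\Lambda^{-s}\rho_n,\qquad\sqrt n\,\upsilon\log n\sim\Lambda^{1-s}\rho_n,\qquad\upsilon h=o(\rho_n). \tag{23}$$

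**⋄ Step 1: construction.** Let $(\Pi_t)$ be iid Bernoulli with parameter $m^{-1-\kappa}$. Let $(G_t)$ be iid standard normal and independent of $(\Pi_t)$. Put
$$\chi_t=m^{\kappa/r}\max(\Pi_t,\dots,\Pi_{t-m+1})\;h^{-1/2}(G_t+\dots+G_{t-h+1}).$$
Its autocovariances $c_j$ satisfy
$$\tfrac14\upsilon(1-|j|/h)_+\le c_j\le\upsilon(1-|j|/h)_+ .$$
So its covariance matrices have eigenvalues in $[0,\upsilon h]$. Hence there is a centered stationary Gaussian process $(Y_t)$, independent of $\chi$, with autocovariances $1_{j=0}-c_j$. The noise $\epsilon=Y+\chi$ satisfies (H2), and $\mathbb E|\epsilon_0|^r\le K$.

**⋄ Step 2: mixing and nondegeneracy.** With probability at least $1-2m^{-\kappa}$, we have $\Pi_i=0$ for $-m<i<h$. On this event, $(\chi_t)_{t\ge1}$ equals the sequence obtained by setting $\Pi_i=0$ for all $i<h$. That sequence is independent of $(\chi_t)_{t\le0}$. Therefore $\alpha_\chi(k)\le4m^{-\kappa}1_{k<m}$ for $k\ge1$.

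For a Gaussian sequence, the strong mixing coefficient is at most the maximal correlation between linear forms of the past and of the future [KR60]. Thus
$$\alpha_Y(k)\le\frac{\upsilon h}{1-\upsilon h}\,1_{k<h}\le2h^{-\kappa}1_{k<h}.$$
For independent processes, $\alpha_\epsilon\le\alpha_Y+\alpha_\chi$ [Bra05, Theorem 5.1]. This gives (H3) and the summability condition of the theorem, with a fixed $M$.

Write $W_n(y)=y'\mathsf Ly$ for the form $W_n$ evaluated at a vector $y$, where $\mathsf L$ is symmetric with zero diagonal. Its Frobenius norm satisfies $2\|\mathsf L\|_F^2\to\sigma_0^2:=\sum_j\ell_j^2>0$. Represent $(Y_1,\dots,Y_n)'$ as $\Gamma^{1/2}z$, where $z$ is standard normal and $\Gamma$ has eigenvalues in $[1-\upsilon h,1]$. Conditioning on $Y$ gives
$$\operatorname{Var}W_n(\epsilon)\ge\operatorname{Var}W_n(Y)=2\|\Gamma^{1/2}\mathsf L\Gamma^{1/2}\|_F^2\ge2(1-\upsilon h)^2\|\mathsf L\|_F^2.$$
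For this fixed noise, the inequality holds at every sample size. So (17) gives $\Sigma\ge\sigma_0^2/4$, and (H4) holds.

**⋄ Step 3: the shift.** Since $C=\iota'$, we have $\ell_*>0$. By (7) and (23),
$$\mu_n:=\mathbb EW_n(Y)=-n^{-1/2}\sum_{1\le j<h}(n-j)\ell_jc_j\le-c\Lambda^{1-s}\rho_n,$$
and $\mu_n\to0$. We compare $Z_n$ with $\mu_n+\sigma_0G_0$ in four stages.

- Lemma 3 is uniform over (H3), so $\mathbb E|Z_n-W_n(\epsilon)|=o(\rho_n)$.
- $\mathbb P(W_n(\epsilon)\ne W_n(Y))\le2nm^{-1-\kappa}\le K\Lambda^{-s}\rho_n$.
- $\|W_n(Y)-\mu_n-W_n(z)\|_2=\sqrt2\,\|\Gamma^{1/2}\mathsf L\Gamma^{1/2}-\mathsf L\|_F\le K\upsilon h=o(\rho_n)$.
- By (20) for iid Gaussian noise, $d_W(W_n(z),\sigma_0G_0)\le Kn^{-1/2}\log^2n=o(\rho_n)$.

The function $\mu\mapsto\mathbb E\tanh(\mu+\sigma_0G_0)$ vanishes at zero and has a positive derivative there. Hence
$$\mathbb E\tanh Z_n\le\big(-c\Lambda^{1-s}+K\Lambda^{-s}+o(1)\big)\rho_n.$$
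Fix $\Lambda>2K/c$. Since $\mathbb E\tanh Z=0$, and $\tanh$ is 1-Lipschitz with total variation 2, both lower bounds follow. $\square$

### 5.5. Proof of Theorem 4

Here $\zeta=0$ and $\varpi=2$. Lemma 3 and (S1) give $\mathbb E\|R_{n,2}\|\le Kn^{-1/2}$ and $\|R_{n,1}\|_2\le K\rho_n$. Also $\mathbb EW_n=0$. Since $u$ is orthogonal to $\underline\epsilon$,
$$\sqrt n\,\mathbb ER_{n,1}=\sum_{t=2}^n\sum_{j=1}^{t-1}\ell_j\,\mathbb Eu_tu_{t-j}.$$
By Lemma 2, the terms with $j>t/2$ contribute $O(1/t)$ to the inner sum. For $j\le t/2$, we have $|\mathbb Eu_t(u_{t-j}-u_t)|\le Kjt^{-2}$. By (7), the inner sum is therefore $\ell_*\,\mathbb Eu_t^2\log t+O(1/t)$. Since $\sum_{t\le n}t^{-1}\log t\sim\frac12\log^2n$, Lemma 2 yields
$$\rho_n^{-1}\,\mathbb ER_{n,1}\to\frac{d_0\tan(\pi d_0)}{\pi}\,CJ^{-1}\iota. \tag{24}$$
Taking for $C$ the identity gives (5).

Now let $C=\iota'$ and $d_0\ne0$, so that the limit in (24) is positive. The Wasserstein bound follows from $d_W(Z_n,Z)\ge|\mathbb EZ_n|$.

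For the Kolmogorov bound, let $f_\Lambda(y)=\Lambda\tanh(y/\Lambda)$ with $\Lambda\ge1$. For the function $f(y)=\sqrt nf_\Lambda(y/\sqrt n)$, the derivative bounds used in (19) hold with $\sqrt n$ in place of every $x_t$. Since $f_\Lambda$ is odd, (19) and (14) give
$$\mathbb Ef_\Lambda(W_n)=O(n^{-1/2}\log n)=o(\rho_n).$$
Moreover, $|1-f_\Lambda'(y)|\le(|y|/\Lambda)^{1/2}$. The mean value theorem and the Cauchy–Schwarz inequality then give
$$|\mathbb Ef_\Lambda(Z_n)-\mathbb ER_{n,1}|\le\|R_{n,1}\|_2\Big(\frac{\mathbb E|W_n|+\mathbb E|R_{n,1}|}{\Lambda}\Big)^{1/2}+o(\rho_n)\le\big(K\Lambda^{-1/2}+o(1)\big)\rho_n.$$
For a large fixed $\Lambda$, (24) implies $\mathbb Ef_\Lambda(Z_n)\ge c\rho_n$. Finally, $\mathbb Ef_\Lambda(Z)=0$ and $f_\Lambda$ has total variation $2\Lambda$. Hence $d_K(Z_n,Z)\ge c\rho_n/(2\Lambda)$. $\square$
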